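\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Computing the Smallest Number of Classifications Induced by Multiple Hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Guarantees in the Statistical Learning Theory depend on the Shattering coefficient, which counts the labelings that a class of classifiers induces on a sample. For one hyperplane in $\R^h$, Cover's formula gives this count on every sample of $n$ points in general position, and de Mello, Ponti and Ferreira proposed a formula for $p$ hyperplanes. This paper shows that the count for $p$ hyperplanes depends on the sample and that its exact minimum is $2\sum_{i=0}^{hp}\binom{n-1}{i}$. The lower bound holds even if the hyperplanes are combined only by parity. Except for small $n$, only samples oriented like the moment curve reach the minimum, and this characterization is stable. It follows that a threshold network with $p$ first-layer neurons, if able to compute their parity, has Cover capacity exactly $2(hp+1)$. This closes, for such networks, a factor-two gap left by Kowalczyk in 1997. The largest count for parity is also determined asymptotically.
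\end{abstract}
\begin{IEEEkeywords}
Shattering coefficient, Function-counting theorem, Threshold networks, Storage capacity, Order types.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

In the Statistical Learning Theory, empirical risk minimization is justified by inequalities that compare the empirical risk $R_\text{emp}(f)$ on $n$ examples with the actual risk $R(f)$, for all classifiers $f$ in a class $F$ at once~\cite{VC}. The form used in~\cite{MPF} is:
\begin{align}\label{eq:vc}
\Pr\Big(\sup_{f\in F}|R_\text{emp}(f)-R(f)|>\epsilon\Big)\le 2\,\mathcal{N}(F,2n)\exp(-n\epsilon^2/4).
\end{align}
The Shattering coefficient $\mathcal{N}$ is the largest number of labelings that $F$ induces on a sample of the given size. Versions for a fixed input distribution use the expected number instead, so the count on individual samples also matters.

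Two cases should be distinguished. For a single hyperplane in $\R^h$, Cover~\cite{Cover} proved that every sample of $n$ points in general position has exactly
\begin{align*}
C(n,h)=2\sum_{i=0}^{h}\binom{n-1}{i}
\end{align*}
labelings. For $p$ hyperplanes, such as the first layer of a neural network, de Mello, Ponti and Ferreira~\cite{MPF} propose the expression
\begin{align}\label{eq:mpf}
2\sum_{i=0}^{h}\binom{n-1}{i}^{p},
\end{align}
again for samples in general position. They derive from it a guarantee with complexity term $hp\log n$, without fixing the rule that merges the $p$ outputs into one label.

This paper determines how far such a count can be lowered. Whenever the admissible rules include parity, every sample in general position has at least $C(n,hp)$ labelings, which is the count for one hyperplane in dimension $hp$. This value is attained, and we identify the samples that attain it or come close.

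Section~\ref{sec:main} states and proves the results. Section~\ref{sec:discussion} applies them to network capacity and to Expression~\ref{eq:mpf}, and Section~\ref{sec:conclusions} concludes. The appendices contain two known lemmas and two examples.

\section{Shattering coefficient}\label{sec:main}

Throughout, $X$ is a set of $n$ points of $\R^h$ in general position: any $h+1$ or fewer of the vectors $\hat x=(1,x)$ are linearly independent. Let $\cL(X)\subseteq\{\pm1\}^X$ be the set of sign vectors of affine functions that vanish nowhere on $X$. The labelings produced by $p$ hyperplanes, under the parity rule and under an arbitrary rule, are:
\begin{align*}
\cP_p(X)&=\{f_1f_2\cdots f_p:\ f_j\in\cL(X)\},\\
\cF_p(X)&=\{g(f_1,\dots,f_p):\ f_j\in\cL(X),\ g:\{\pm1\}^p\to\{\pm1\}\}.
\end{align*}
Both sets are closed under negation, and $\cP_p(X)\subseteq\cF_p(X)$.

Call $X$ \emph{projectively cyclic} if it has an ordering $x_1,\dots,x_n$ and signs $\sigma\in\{\pm1\}^X$ such that the determinants
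\begin{align}\label{eq:dets}
\det\big(\sigma(x_{i_0})\hat x_{i_0},\dots,\sigma(x_{i_h})\hat x_{i_h}\big),\qquad i_0<\dots<i_h,
\end{align}
all have the same sign. Call it \emph{cyclic} if one can take $\sigma\equiv1$. Points on the moment curve $(t,t^2,\dots,t^h)$ are cyclic by Vandermonde's formula, and so are their small perturbations.

\begin{theorem}\label{thm:min}
For all $n,h,p\ge1$ and every sample $X$ in general position:
\begin{align*}
|\cF_p(X)|\ \ge\ |\cP_p(X)|\ \ge\ C(n,hp)=2\sum_{i=0}^{hp}\binom{n-1}{i}.
\end{align*}
The second inequality is an equality if $X$ is projectively cyclic. Both are equalities if $X$ is cyclic.
\end{theorem}

The closest earlier work is by Kowalczyk~\cite{K94,K97}. He proved that, on a set of samples of positive measure, multilayer networks with $p$ first-layer threshold units produce exactly $C(n,hp)$ labelings, so the attainability of this value is due to him. Baum~\cite{Baum} had shown that about $n/h$ hidden units suffice for every labeling of every sample in general position, and that about as many may be needed. To our knowledge, the lower bound for all samples is new.

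The proof combines the grouping of points into blocks of size $h$, familiar from Castelnuovo's theory of curves~\cite{GH} and from~\cite{Baum}, with two known facts. Both are proved in Appendix~\ref{app:known} for completeness. Given $G\subseteq\{\pm1\}^Z$, call $S\subseteq Z$ \emph{free} in $G$ if some labeling of $Z\setminus S$ has all its $2^{|S|}$ extensions in $G$.

\begin{lemma}[Reverse Sauer inequality~\cite{BR}]\label{lem:free}
For finite $Z$, the number of sets that are free in $G$ is at most $|G|$.
\end{lemma}

For an ordered sample, let $V_k$ be the set of labelings with at most $k$ sign changes. Thus $|V_k|=C(n,k)$.

\begin{lemma}[Classical, see~\cite{OM}]\label{lem:changes}
The determinants in Expression~\ref{eq:dets} all have the same sign if and only if $\cL(X)\subseteq\sigma V_h$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Put $d=hp$. For an $h$-set $A\subseteq X$, let $\ell_A$ be an affine function whose zero set is the hyperplane through $A$. A \emph{split} of a $d$-set $S\subseteq X$ is a partition $\pi$ of $S$ into $p$ blocks of size $h$. It defines, up to a global sign, the function $f_\pi=\sign\prod_{A\in\pi}\ell_A$.

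By general position, $\ell_A$ is nonzero on $X\setminus A$. Since $A$ is affinely independent, adding a small affine function gives $\ell_A$ any prescribed signs on $A$ and preserves its other signs on $X$. Each point of $S$ is affected by exactly one factor, so:
\begin{align}\label{eq:cube}
\text{every labeling that equals $f_\pi$ or $-f_\pi$ on $X\setminus S$ belongs to $\cP_p(X)$.}
\end{align}
If $n\le d+1$, enlarge $X$ to $d+1$ points in general position. Statement~\ref{eq:cube} then supplies all labelings, so $|\cP_p(X)|=2^n=C(n,d)$.

Let $n\ge d+2$. Fix distinct $x,y\in X$ and put $Z=X\setminus\{x,y\}$. Let $G_\pm$ consist of the restrictions to $Z$ of those $f\in\cP_p(X)$ with $f(x)=1$ and $f(y)=\pm1$. Then $|\cP_p(X)|=2|G_+|+2|G_-|$. Call a $d$-set $S\subseteq Z$ \emph{ambiguous} if $f_\pi(x)f_\pi(y)$ takes both values as $\pi$ ranges over its splits, and let $\alpha(x,y)$ be the number of ambiguous sets.

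If $S\subseteq Z$ has fewer than $d$ points, enlarge $S\cup\{y\}$ to a $d$-set avoiding $x$. Statement~\ref{eq:cube} shows that $S$ is free in both $G_+$ and $G_-$. If $|S|=d$, then $S$ is free in at least one of them, and in both when it is ambiguous. By Lemma~\ref{lem:free} and Pascal's rule:
\begin{align}\label{eq:excess}
|\cP_p(X)|\ \ge\ 2\left(2\sum_{i=0}^{d-1}\binom{n-2}{i}+\binom{n-2}{d}+\alpha(x,y)\right)=C(n,d)+2\alpha(x,y).
\end{align}
This proves the lower bound.

A function of $p$ labelings can change value between consecutive points only where one of the labelings does. Hence Lemma~\ref{lem:changes} gives $\cF_p(X)\subseteq V_{hp}$ for cyclic $X$, and $\cP_p(X)\subseteq\sigma^pV_{hp}$ for projectively cyclic $X$. By the lower bound, both inclusions are equalities.
\end{proof}

When $n\le hp+1$, all samples have the same count $2^n$. For $p\ge3$, one more point already forces the converse of the equality statement.

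\begin{theorem}\label{thm:rigid}
Let $h,p\ge2$ and $n\ge hp+2$.
\begin{enumerate}
\item[(a)] If $|\cP_p(X)|=C(n,hp)$, then $X$ is projectively cyclic, provided $n\ge2h+3$ when $p=2$.
\item[(b)] If $|\cF_p(X)|=C(n,hp)$, then $X$ is cyclic, provided $n\ge4h+1$ when $p=2$.
\end{enumerate}
\end{theorem}

The first proviso is sharp for every $h\ge3$, and the second for every even $h$ (Appendix~\ref{app:sharp}). Part (a) is an analogue of Castelnuovo's lemma, by which $2h+3$ or more points in general position that impose only $2h+1$ conditions on quadrics lie on a rational normal curve~\cite{GH}. Mirandola and Z\'emor~\cite{MZ} prove a related result for products of linear codes. Those statements concern dimensions of vector spaces. Here only signs are available, yet the same threshold appears.

\begin{proof}[Proof of (a)]
In all cases $n\ge2h+3$. Write $\chi(z_0,\dots,z_h)=\sign\det(\hat z_0,\dots,\hat z_h)$, and abbreviate $A\cup\{a\}$ to $Aa$. For a set $A$ of $h-1$ points and four further distinct points, define:
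\begin{align*}
\rho_A(a,b;x,y)=\chi(A,a,x)\,\chi(A,a,y)\,\chi(A,b,x)\,\chi(A,b,y).
\end{align*}
The order chosen for $A$ is irrelevant. The value is unchanged by swapping $a$ with $b$, or $x$ with $y$, or the two pairs.

\emph{Step 1: $\rho_A$ does not depend on $A$.} Let $A,B$ be disjoint $(h-1)$-sets avoiding $a,b,x,y$. Replacing the blocks $Aa,Bb$ of a split by $Ab,Ba$ multiplies $f_\pi(x)f_\pi(y)$ by $\rho_A\rho_B$. Therefore:
\begin{align}\label{eq:swap}
\text{if $\rho_A\ne\rho_B$, then every $hp$-subset of $X\setminus\{x,y\}$ containing $A\cup B\cup\{a,b\}$ is ambiguous.}
\end{align}
Such subsets exist because $n\ge hp+2$, and none is ambiguous by Inequality~\ref{eq:excess}. So $\rho_A=\rho_B$. If $A$ and $A'$ differ in one element, then $n\ge2h+3$ leaves room for a set $B$ disjoint from both, and $\rho_A=\rho_B=\rho_{A'}$. Single exchanges connect all choices of $A$, so we may write $\rho$ for the common value.

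\emph{Step 2: $\rho$ comes from an ordering.} Fix $\omega\in X$. Given a set $W\subseteq X\setminus\{\omega\}$ of at most five points, choose $A$ disjoint from $W\cup\{\omega\}$, which is possible since $n\ge h+5$. Modulo the span of the vectors of $A$, the remaining vectors are pairwise independent in a plane. Take a basis in which $\hat\omega=(0,1)$. Each $\hat w$ with $w\in W$ is then a nonzero multiple of some $(1,t_w)$, the numbers $t_w$ are distinct, and:
\begin{align*}
\rho(a,\omega;x,y)=\sign\big((t_x-t_a)(t_y-t_a)\big)\qquad\text{for distinct }a,x,y\in W.
\end{align*}
So $W$ has a linear order in which $a$ lies between $x$ and $y$ exactly when $\rho(a,\omega;x,y)=-1$. This property determines the order up to reversal.

Fix distinct $u,v\ne\omega$, and for each $W$ containing them select the order with $u<v$. By uniqueness, the selected orders agree on intersections. Any three points of $X\setminus\{\omega\}$ lie in one such $W$, so the orders merge into a linear order of $X\setminus\{\omega\}$ with the same property. Place $\omega$ last, and let $\psi(a,x)$ be $1$ if $a<x$ and $-1$ if $a>x$. Then:
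\begin{align}\label{eq:order}
\rho(a,b;x,y)=\psi(a,x)\psi(a,y)\psi(b,x)\psi(b,y).
\end{align}
This holds for $b=\omega$ by construction, and by symmetry whenever $\omega$ is among the four points. The other cases follow from $\rho(a,b;x,y)=\rho(a,\omega;x,y)\rho(b,\omega;x,y)$.

\emph{Step 3: the signs.} For any antisymmetric sign function $\psi$, the quantity
\begin{align}\label{eq:phi}
\phi(\{z_0,\dots,z_h\})=\chi(z_0,\dots,z_h)\prod_{i<j}\psi(z_i,z_j)
\end{align}
does not depend on the order of its arguments. Cancelling factors that occur an even number of times gives:
\begin{align}\label{eq:square}
\phi(Aax)\phi(Aay)\phi(Abx)\phi(Aby)=\rho_A(a,b;x,y)\,\psi(a,x)\psi(a,y)\psi(b,x)\psi(b,y).
\end{align}
For the $\psi$ of Step 2, the right side equals $1$ by Equation~\ref{eq:order}. Hence $e(x,y)=\phi(Ux)\phi(Uy)$ is the same for all $h$-sets $U$ avoiding $x$ and $y$. Choosing $U$ to avoid three points gives $e(x,y)e(y,z)=e(x,z)$, so $e(x,y)=\sigma(x)\sigma(y)$ for some signs $\sigma$.

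Consequently $\phi(T)\prod_{z\in T}\sigma(z)$ is unchanged when one point of the $(h+1)$-set $T$ is exchanged, and is therefore constant. When $T$ is listed in increasing order, this quantity is the sign of the determinant in Expression~\ref{eq:dets}.
\end{proof}

\begin{proof}[Proof of (b)]
We omit $X$ from the notation. By Theorem~\ref{thm:min}, $\cF_p=\cP_p$. By part (a), the sample is projectively cyclic, so $\cP_q=\sigma^qV_{hq}$ for every $q\ge1$.

First, $\cF_q=\cP_q$ also for $q<p$. Otherwise $\sigma^qg$ has more than $hq$ sign changes for some $g\in\cF_q$. Choose $t\in V_{h(p-q)}$ that changes sign only where $\sigma^qg$ does not, and as often as possible. Then $\sigma^qgt$ has at least $\min(hp+1,n-1)=hp+1$ sign changes. So $g\cdot\sigma^{p-q}t$ belongs to $\cF_p$ but not to $\cP_p$, a contradiction.

Close the ordering into a circle. It has $n$ gaps between consecutive points, including the gap $\gamma$ between $x_n$ and $x_1$. Let $\partial f$ be the set of gaps at which $f$ changes sign. Then $\partial(fg)=\partial f\sd\partial g$, and the sets $\partial f$ are exactly the sets of even size. Put $J=\partial\sigma$ for even $h$, and $J=\partial\sigma\sd\{\gamma\}$ for odd $h$. The set $\partial f\sd J$ agrees with $\partial(\sigma f)$ away from $\gamma$, and its size has the parity of $h$. Thus $\cL=\sigma V_h$ becomes:
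\begin{align}\label{eq:circle}
f\in\cL\iff|\partial f\sd J|\le h.
\end{align}
Taking $f\equiv1$ gives $|J|\le h$. Also, members of $\cP_2$ satisfy $|\partial f|\le2h$, and members of $\cP_3$ satisfy $|\partial f\sd J|\le3h$.

If $|J|\le1$, open the circle at the gap in $J$, or anywhere if $J$ is empty. In this ordering $\cL\subseteq V_h$, so $X$ is cyclic by Lemma~\ref{lem:changes}. It remains to exclude $|J|\ge2$.

The gaps in $J$ cut the circle into $|J|$ arcs. Let $X'$ be a subsample meeting every arc. Each gap of $X'$ is a run of gaps of $X$ containing at most one member of $J$. Let $J'$ consist of those that contain one. If $f'$ is the restriction of $f$, then a gap of $X'$ lies in $\partial f'\sd J'$ exactly when it contains an odd number of gaps of $\partial f\sd J$.

It follows that Equivalence~\ref{eq:circle} holds for $X'$ and $J'$. Indeed, restriction cannot increase the size of the set. Conversely, selecting one gap of $X$ inside each gap of $\partial f'\sd J'$ defines an extension $f$ of $f'$ with $|\partial f\sd J|=|\partial f'\sd J'|$.

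\emph{Case 1: at least $2h+1$ points lie outside some arc.} Choose $X'$ with $2h+2$ points, meeting that arc in a single point $v$ and meeting all other arcs. Let $D$ consist of every second point of $X'$, including $v$. Each gap of $X'$ is adjacent to exactly one of the $h+1$ points of $D$. Let $D_j$ be the set of points of $D$ adjacent to exactly $j$ gaps of $J'$, so that $v\in D_2$.

Divide $D_0$ as evenly as possible into two parts. For $i=1,2$, let $f_i$ be negative exactly on $D_1\cup D_2$ and the $i$-th part. Then:
\begin{align*}
|\partial f_i\sd J'|\le|D_1|+2\lceil|D_0|/2\rceil\le|D_1|+|D_0|+1\le h+1.
\end{align*}
The left side has the parity of $h$, so it is at most $h$, and $f_i$ extends to a member of $\cL$. Since $\min(f_1,f_2)$ alternates on $X'$, its extension changes sign at $2h+2$ or more gaps. This contradicts $\cF_2=\cP_2$.

\emph{Case 2: at most $2h$ points lie outside each arc.} Summing over the arcs gives $(|J|-1)n\le2h|J|$, so $n\le4h$. The proviso forces $p\ge3$, hence $n\ge3h+2$ and $|J|=2$. Thus $h$ is even, and each of the two arcs $I_1,I_2$ has at least $h+2$ points.

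Choose a set $E$ of $3h$ gaps outside $J$ that includes $h+1$ consecutive gaps in each arc, and take $f$ with $\partial f=E$. Then $|\partial f\sd J|=3h+2$, so $f\notin\cP_3$.

The chosen consecutive gaps of $I_j$ enclose $h$ points with alternating labels. Let $Q_j$ be the $h/2$ positive ones, and let $E_j\subseteq E$ be the $h$ gaps adjacent to them. Put $E_3=E\setminus(E_1\cup E_2)$. By Equivalence~\ref{eq:circle}, there are $f_1,f_2,f_3\in\cL$ with $\partial f_j=E_j\sd J$. We may take $f_1$ positive exactly on $Q_1\cup I_2$, and $f_2$ positive exactly on $Q_2\cup I_1$.

The pair $(f_1,f_2)$ then determines which of the sets $I_1\setminus Q_1$, $I_2\setminus Q_2$ and $Q_1\cup Q_2$ contains a point. On the last set, $f=1$. Since $\partial(ff_1f_2f_3)=J$, on each of the other two $f$ is a constant multiple of $f_1f_2f_3$. So $f\in\cF_3$, contradicting $\cF_3=\cP_3$.
\end{proof}

The same method applies to samples that are only close to the minimum. For large $n$, the hypothesis below allows about $1+\eta$ times the smallest count.

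\begin{theorem}\label{thm:stable}
Let $h,p\ge2$ and $n\ge\max(hp+2,4h+1)$. Suppose that:
\begin{align*}
|\cP_p(X)|\le C(n,hp)+2\eta\binom{n-2}{hp}.
\end{align*}
Then one can delete $3h$ points, and choose an ordering and signs for the rest, so that all but a fraction at most $h(h+1)\eta$ of the determinants in Expression~\ref{eq:dets} have the same sign.
\end{theorem}

The proof replaces Step 3 by a random exchange argument, in the spirit of direct sum testing~\cite{DST}.

\begin{proof}
Draw $A,B,a,b,x,y$ uniformly at random with all points distinct. Complete $A\cup B\cup\{a,b\}$ at random to an $hp$-subset of $X\setminus\{x,y\}$. Given $x$ and $y$, this subset is uniform. By Inequality~\ref{eq:excess} and Statement~\ref{eq:swap}, $\Pr(\rho_A\ne\rho_B)\le\eta$.

Now draw uniformly random disjoint tuples $B,U,T,T'$ of sizes $h-1$, $h$, $h+1$ and $h+1$. On $X\setminus B$, put $\psi(a,x)=\chi(B,a,x)$ and define $\phi$ by Equation~\ref{eq:phi}. The right side of Equation~\ref{eq:square} is now $\rho_A\rho_B$. Let:
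\begin{align*}
\theta(T)=\phi(T)\prod_{z\in T}\phi(Uz).
\end{align*}
Pass from $T$ to $T'$ by exchanging one position at a time. A step from $Wx$ to $Wy$ multiplies $\theta$ by $\phi(Wx)\phi(Wy)\phi(Ux)\phi(Uy)$. Passing from $W$ to $U$ in the same way writes this factor as a product of $h$ left sides of Equation~\ref{eq:square}. In each of them the arguments, together with $B$, are distinct and uniformly distributed. Therefore $\Pr(\theta(T)\ne\theta(T'))\le h(h+1)\eta$.

Fix $B,U,T'$ for which the conditional probability obeys the same bound, and delete these $3h$ points. Modulo the span of the vectors of $B$, choose a basis in which every remaining vector has the form $\hat z=\lambda_z(1,t_z)$ and $\psi(a,x)=\sign(\lambda_a\lambda_x(t_x-t_a))$. Order the points by $t_z$ and put $\sigma(z)=\phi(Uz)(\sign\lambda_z)^h$. Then $\theta(T)$ is the sign of the determinant in Expression~\ref{eq:dets} for $T$.
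\end{proof}

We finish with the opposite extreme, which is the Shattering coefficient in the strict sense.

\begin{theorem}\label{thm:max}
Fix $h$ and $p$, let $n\to\infty$, and put $r=\sum_{i=0}^h\binom pi$. Then:
\begin{align*}
\max_X|\cP_p(X)|=(1+o(1))\frac{2}{p!}\binom nh^p,\qquad
2^{r-hp}-o(1)\le\frac{\max_X|\cF_p(X)|}{\binom nh^p/p!}\le2^r+o(1).
\end{align*}
For independent points from any density, $|\cP_p(X)|$ divided by its maximum tends to $1$ in probability.
\end{theorem}

The upper bounds use the standard multiplication of Cover's formula, as in Mitchison and Durbin~\cite{MD}. Wang and Scott~\cite{WS} bound the VC dimension for arbitrary rules. The lower bounds come from Lemma~\ref{lem:free}, now with many points in the role of $x$ and $y$.

\begin{proof}
The set $\cL(X)$ consists of $M=C(n,h)/2\sim\binom nh$ pairs $\pm f$. A multiset of $p$ such pairs gives two products. It gives at most $2^r$ members of $\cF_p(X)$, because $p$ hyperplanes form at most $r$ cells. Thus:
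\begin{align}\label{eq:upper}
|\cP_p(X)|\le2\binom{M+p-1}{p},\qquad|\cF_p(X)|\le2^r\binom{M+p-1}{p}.
\end{align}

Draw $X$ from a density. Let $Y$ be the first $\lfloor\sqrt n\rfloor$ points and $Z$ the rest. Group the members of $\cP_p(X)$ by their restriction to $Y$, and apply Lemma~\ref{lem:free} to each group. By Statement~\ref{eq:cube}:
\begin{align*}
|\cP_p(X)|\ge\sum_{S\subseteq Z,\ |S|=hp}\big|\{\pm f_\pi|_Y:\ \pi\text{ a split of }S\}\big|.
\end{align*}
Each $S$ has $K=(hp)!/(h!^p\,p!)$ splits. For distinct splits $\pi,\pi'$, some $a\in S$ lies in different blocks $A\ne A'$. Near $a$ we have $f_\pi f_{\pi'}=\pm\sign(\ell_A\ell_{A'})$, which takes each value on an open cone with apex $a$. Almost surely, $a$ is a Lebesgue density point of the set where the density is positive. So the $2K$ functions $\pm f_\pi$ differ pairwise on sets of positive probability.

Since $Y$ is independent of $S$, it distinguishes all these functions with probability tending to $1$. Hence $\mathbb{E}|\cP_p(X)|\ge(2-o(1))K\binom n{hp}$, and $K\binom n{hp}\sim\binom nh^p/p!$. Together with the upper bound, this proves both claims about $\cP_p$.

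For $\cF_p$, use a Gaussian density, so that the hyperplanes of each split almost surely form $r$ cells. Each point of $S$ lies on exactly one hyperplane, between two cells. Consider the colorings of the cells in which these two cells differ for every point of $S$. They are the solutions of $hp$ linear equations over $\mathbb{F}_2$, and parity is one solution, so there are at least $2^{r-hp}$.

The perturbation behind Statement~\ref{eq:cube} puts in $\cF_p(X)$ every labeling that agrees with such a coloring outside $S$. Colorings of the same split differ on a cell. Colorings of different splits differ on an open set near the point $a$ above. The same count therefore applies, with $2^{r-hp}K$ in place of $2K$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Consider a network that sees its $h$ inputs only through a fully connected first layer of $p$ threshold units. Assume that its later layers can compute the parity of those units, for which a second layer of $p$ units and an output unit suffice. Its labelings lie between $\cP_p(X)$ and $\cF_p(X)$, so its smallest count is exactly $C(n,hp)$.

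The \emph{Cover capacity} is the largest $n$ such that at least half of all labelings are realized on almost every sample of size $n$. The value $2(hp+1)$ for multilayer networks is announced in~\cite{K94}, but the full version~\cite{K97} places the capacity only between $hp+1$ and $2(hp+1)$.

\begin{corollary}
Every network as above has Cover capacity exactly $2(hp+1)$.
\end{corollary}

\begin{proof}
We have $C(n,hp)\ge2^{n-1}$ exactly when $n\le2(hp+1)$. The count is at least $C(n,hp)$ on all samples in general position. It equals $C(n,hp)$ on the cyclic samples, which form a nonempty open set.
\end{proof}

Any $hp+1$ points in general position are shattered by $p$ hyperplanes, and alternating labels on the moment curve show that $hp+2$ points need not be. This familiar obstruction turns out to be the only one.

\begin{corollary}
Let $h\ge2$ and $p\ge3$. A labeling of $hp+2$ points in general position belongs to $\cF_p(X)$ unless $X$ is cyclic and the labels alternate along its ordering.
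\end{corollary}

\begin{proof}
Here $C(n,hp)=2^n-2$, and $|\cF_p(X)|$ is even. If $X$ is not cyclic, Theorems~\ref{thm:min} and~\ref{thm:rigid} give $|\cF_p(X)|=2^n$. If it is cyclic, then $\cF_p(X)=V_{hp}$.
\end{proof}

We can now assess Expression~\ref{eq:mpf}, which is asymptotic to $2\binom nh^p$. For $h,p\ge2$, no formula in $n$, $h$ and $p$ alone gives the count on all samples. Asymptotically, Expression~\ref{eq:mpf} is $(hp)!/h!^p$ times the smallest count, and $p!$ times the Shattering coefficient of the parity rule. For arbitrary rules it is not an upper bound when $2^{r-hp}>2\,p!$. With $h=3$ and $p=16$ we have $r=697$, and for large $n$ it falls short by a factor greater than $2^{600}$.

Its exponent, however, cannot be improved on any sample. For $n>hp$, Theorem~\ref{thm:min} gives:
\begin{align*}
\log|\cP_p(X)|\ge\log\binom{n-1}{hp}\ge hp\log\frac{n-1}{hp}.
\end{align*}
So the term $hp\log n$ persists in the expected count under every input distribution that gives zero probability to hyperplanes.

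For instance, \cite{MPF} takes $h=3$, $p=16$ and $\epsilon=0.05$, evaluates the count at $n$, and sets the right side of Inequality~\ref{eq:vc} to $0.01$. This yields $n\approx1.03\times10^6$. The same calculation gives $n\approx8.31\times10^5$ with the smallest count $C(n,48)$, and $n\approx1.79\times10^6$ with the bound for arbitrary rules in Inequality~\ref{eq:upper}. Better counting can therefore reduce the published figure by less than $20\%$. This limits what Inequality~\ref{eq:vc} can certify, and is not a lower bound on the true sample complexity.

Finally, some assumption on the later layers is necessary. Let $a,b,c$ be the vertices of an equilateral triangle centered at the origin, and add the points $a/2,b/2,c/2$. The triangles $\{a,b,c/2\}$ and $\{c,a/2,b/2\}$ both contain the origin, so each contains a vertex of the other. If two hidden units feed a single threshold output, one of the two class regions is convex, and this partition cannot be realized. By symmetry six labelings are lost, leaving at most $58<62=C(6,4)$.

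\section{Conclusions}\label{sec:conclusions}

Cover's theorem extends to $p$ hyperplanes as a sharp inequality: every sample in general position has at least $C(n,hp)$ labelings. We characterized the equality cases, proved their stability, and obtained the exact Cover capacity of threshold networks that can compute the parity of their first layer. Two questions are not settled here: the capacity of networks with a single hidden layer, and the leading constant of the Shattering coefficient for arbitrary rules, which Theorem~\ref{thm:max} locates within a factor $2^{hp}$.

\appendices
\section{Proof of the two known lemmas}\label{app:known}

\noindent\textbf{Lemma~\ref{lem:free}:} we use induction on $|Z|$, the case $Z=\emptyset$ being immediate. Fix $z\in Z$. Let $G'$ be the set of labelings of $Z\setminus\{z\}$ with at least one extension in $G$, and $G''$ the set of those with two. Then $|G|=|G'|+|G''|$. A free set that avoids $z$ is free in $G'$. If a free set $S$ contains $z$, then $S\setminus\{z\}$ is free in $G''$. Adding the two inductive bounds proves the lemma.

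\medskip
\noindent\textbf{Lemma~\ref{lem:changes}:} both conditions hold when $n\le h+1$, so let $n\ge h+2$. The labelings in $\sigma\cL(X)$ are the sign vectors of linear functionals on the vectors $\sigma(x)\hat x$. Any $h+2$ of these vectors satisfy a linear dependence with nonzero coefficients, and no functional has the signs of those coefficients. By Cramer's rule, the coefficients alternate exactly when the $h+2$ corresponding determinants have the same sign. Equal signs therefore exclude $h+1$ sign changes, which gives $\cL(X)\subseteq\sigma V_h$.

Conversely, this inclusion is an equality by Cover's count. Every non-alternating pattern on $h+2$ points extends to a member of $V_h$, so every dependence alternates. Thus determinants whose index sets differ in one element have the same sign, and so all of them do.

\section{Proof of sharpness for two hyperplanes}\label{app:sharp}

In a projectively cyclic sample, let $\psi$ be given by the ordering. Then $\phi(T)$ is a constant times $\prod_{z\in T}\sigma(z)$. By Equation~\ref{eq:square}, $\rho_A(a,b;x,y)=-1$ exactly when the pairs $\{a,b\}$ and $\{x,y\}$ interleave. Both examples use this fact.

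\medskip
\noindent\textbf{Part (a), with $h\ge3$ and $n=2h+2$:} we use a self-associated point set, a classical construction~\cite{EP}. Choose an orthogonal matrix $O$ of order $h+1$ with all minors nonzero, so close to $I-\frac{2}{h+1}\mathbf{1}\mathbf{1}^{\top}$ that its diagonal entries are positive and its other entries negative. This is possible because each minor is analytic on each component of the orthogonal group, and is nonzero at some signed permutation matrix in that component.

Take the standard basis vectors $e_i$ and the rows $o_i$ of $O$. Rescale them by nonzero numbers into an affine hyperplane that avoids the origin. This gives a sample in general position in $\R^h$, and the rescaling preserves the sign of any product of two linear functionals. Since
\begin{align*}
\sum_i\langle u,e_i\rangle\langle w,e_i\rangle=\langle u,w\rangle=\sum_i\langle u,o_i\rangle\langle w,o_i\rangle,
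\end{align*}
no such product is positive on all $e_i$ and negative on all $o_i$. By Theorem~\ref{thm:min}, $|\cP_2|=2^n-2=C(n,2h)$.

If the sample were projectively cyclic, then $\cP_2=V_{2h}$, so the two kinds of points would alternate in the ordering. Take $o_i,o_j$ with a single point $e_m$ between them. For $A$ consisting of all basis vectors except $e_k$ and $e_l$:
\begin{align*}
\rho_A(e_k,e_l;o_i,o_j)=\sign(O_{ik}O_{jk}O_{il}O_{jl}).
\end{align*}
So $O_{ik}O_{jk}$ would have one sign for $k=m$ and the opposite sign for all other $k$. In fact it is negative for two values of $k$ and positive for the other $h-1\ge2$ values, a contradiction.

\medskip
\noindent\textbf{Part (b), with $h$ even and $n=4h$:} take the points $(t^{-1},t,t^2,\dots,t^{h-1})$ for $t=\pm1,\dots,\pm2h$, ordered by $t$. They are projectively cyclic with $\sigma=\sign t$. Thus $|J|=2$, and both arcs have $2h$ points.

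The sample is not cyclic. Neighbors on the circle are the pairs that interleave with no other pair, so $\rho$ determines the circle. A cyclic ordering would give $|\partial f|\le h$ for all $f\in\cL$, whereas Equivalence~\ref{eq:circle} supplies an $f$ with $|\partial f|=h+2$.

Every member of $\cF_2$ lies in $\cP_2=V_{2h}$ or has the form $\pm\min(f_1,f_2)$ with $f_1,f_2\in\cL$. Suppose such a minimum is not in $V_{2h}$, and let $X'$ consist of $2h+2$ points on which it alternates. Each arc contains at least two of them. So two of the $h+1$ negative points are adjacent to one gap of $J'$ each, and the other $h-1$ are adjacent to none.

Some $f_i$ is negative on at least $h/2$ of those $h-1$ points, each of which contributes two gaps to $\partial f_i\sd J'$. The two special points contribute one gap each, whatever their labels under $f_i$. Hence $|\partial f_i\sd J'|\ge h+2$, contradicting Equivalence~\ref{eq:circle} for $X'$. Therefore $|\cF_2|=C(n,2h)$.

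\end{document}
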